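# Dirichlet priors of vanishing mass for interval censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the posterior of a Dirichlet process prior of total mass $c$ given interval censored data, including its limit as $c\to0$. For a continuous, strictly increasing lifetime distribution and any independent inspection scheme, the limit is consistent if and only if every subinterval of the inspection window can contain an observed interval. Suppose further that the model is smooth, that the window is bounded away from the ends of the support, and that consecutive inspection times $u<v$ have density of order $(v-u)^\beta$, $\beta\ge0$, near the diagonal. For every bounded sequence of masses $c_n\ge0$, the exact $L_2$ rate of the posterior inside the window is then $\min\{n^{-1/(3+\beta)},(n^{-1}\log(n/c_n))^{1/3}\}$. The Bernstein–von Mises theorem holds for all smooth linear functionals if and only if $\beta<1$ or $\log(1/c_n)=o(n^{1/4})$.

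*Keywords:* Interval censoring; Dirichlet prior; Bayesian bootstrap; Posterior consistency; Bernstein–von Mises theorem

## 1. Introduction

Susarla and Van Ryzin (1976) obtained the Kaplan–Meier estimate by letting the mass $c$ of a Dirichlet prior tend to zero. Ghosh, Ramamoorthi and Srikanth (1999) took the same limit for interval censored data. They found that it retains only the *minimal imputations*, which explain the sample with as few distinct lifetimes as possible. This gives poor estimates for current status data, but they expected better behavior under Case 2 censoring. We determine when, and in what sense, that expectation is correct.

Let $X_1,\dots,X_n$ be i.i.d. positive lifetimes with distribution $F$. Each subject is inspected at times $T_1<\dots<T_K$, where $1\le K<\infty$ may be random. The inspection schedules are i.i.d. and independent of the lifetimes. A schedule cuts the time axis into $K+1$ cells, and we observe the cell $A_i=(L_i,R_i]$ that contains $X_i$. Current status data have $K=1$ and Case 2 data have $K=2$. The prior is the Dirichlet process $\mathcal D_{c\alpha}$, with $\alpha$ a probability measure, and the true distribution is $F_0$.

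Section 2 describes the posterior and its limit at $c=0$. Section 3 gives a necessary and sufficient condition for consistency of the limit, for continuous, strictly increasing $F_0$ and an arbitrary scheme.

The later sections assume that the model is smooth and that the inspection window is bounded away from the ends of the support of $F_0$. The outcome depends on the exponent $\beta$ with which the density of consecutive inspection times vanishes on the diagonal. Section 4 prepares the estimates, and Section 5 finds the exact rate of convergence for every bounded sequence of masses. At $c=0$ this rate is $n^{-1/(3+\beta)}$, which is slower than that of the nonparametric MLE (NPMLE). Section 6 shows that the limiting posterior nevertheless gives efficient inference for all smooth linear functionals if $\beta<1$. If $\beta\ge1$, such inference is valid exactly when $\log(1/c_n)=o(n^{1/4})$. In particular it is valid for every fixed $c>0$.

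For right censored data, asymptotic normality of the posterior was proved by Lo (1993) for the Bayesian bootstrap and by Kim and Lee (2004) for neutral to the right priors. Those posteriors are conjugate. For interval censoring, Doss (1994) gave a sampling algorithm, and Zhou (2004) showed that the NPMLE is in general not a limit of Bayes estimates. For current status data and fixed $c$, the upper bound $(\log n/n)^{1/3}$ appears in Ghosal and van der Vaart (2007). Chae (2023) proved a Bernstein–von Mises theorem for current status data on a sufficiently sparse grid. Cui et al. (2021) proved a fiducial analogue when the observed intervals are short. Here the scheme is fixed and, from Section 4 on, the inspection times are continuous.

Several tools are borrowed. Comparison with a midpoint is a standard device for convex models (van de Geer, 2000), and the use of prior mass follows Ghosal et al. (2000). The entropy bound and the integral equation of Section 4 adapt those of Geskus and Groeneboom (1999) for the NPMLE. Lemma 6 combines the Laplace transform method of Castillo and Rousseau (2015) with a finite dimensional form of the quasi-invariance found by von Renesse and Sturm (2009). We do not study pointwise limit laws.

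## 2. Preliminaries

Throughout, $F_0$ is continuous and strictly increasing on $(0,\infty)$, $\alpha$ charges every open interval, and all inspection times lie in an open interval $I$, the *window*. The time change $x\mapsto F_0(x)$ takes Dirichlet processes to Dirichlet processes. In the proofs we therefore take $F_0$ uniform on $(0,1)$ and write the last cell as $(T_K,1]$.

For a function $v$ and $A=(L,R]$, put $v(A)=v(R)-v(L)$. Write $|A|=F_0(A)$ and $\Delta=F-F_0$. Let $\mu(\mathcal A)$ be the expected number of cells of one schedule that belong to a set $\mathcal A$ of intervals. Summing over the cells gives
$$\int v(A)\,d\mu(A)=v(1)-v(0)\tag{1}$$
for every $v$ of bounded variation. An observation has law $P_F(dA)=F(A)\,\mu(dA)$. We write $P_0$ for $P_{F_0}$ and $\mathbb P_n$ for the empirical law of the $A_i$. Define
$$f_F(A)=\frac{\Delta(A)}{F(A)+|A|},\qquad \mathcal E(F)=\int\frac{\Delta(A)^2}{F(A)+|A|}\,d\mu .$$
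Then $|f_F|\le1$, $\mathcal E\le2$, and by (1),
$$P_Ff_F=-P_0f_F=\tfrac12\mathcal E(F),\qquad (P_F+P_0)f_F^2=\mathcal E(F).\tag{2}$$

For $c>0$ the posterior $\Pi_n^c$ is proportional to $\prod_iF(A_i)\,\mathcal D_{c\alpha}(dF)$. By the Pólya urn description of the prior (see Lo, 1984), it can be generated as follows.

- Draw a partition $\pi$ of $\{1,\dots,n\}$ into clusters, with probability proportional to $c^{\#\pi}\prod_{B\in\pi}(\#B-1)!\,\alpha(\bigcap_{i\in B}A_i)$.
- For each cluster $B$, draw the common value of the $X_i$, $i\in B$, from $\alpha$ conditioned on $\bigcap_{i\in B}A_i$.
- Put $F=(1-V)F_1+VF_2$, with independent $V\sim\mathrm{Beta}(c,n)$, $F_1\sim\mathcal D_{\sum\delta_{X_i}}$ and $F_2\sim\mathcal D_{c\alpha}$.

As $c\to0$, we have $V\to0$, and the law of $\pi$ converges to one carried by the feasible partitions with fewest clusters.

**Definition 1.** The resulting law of $F$ is the *limiting posterior* $\Pi_n^0$. Its mean $\tilde F_n$ is the limit of Bayes estimates studied by Ghosh et al. (1999).

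Under $\Pi_n^0$ the atoms of $F$ form a smallest set meeting every $A_i$. Each atom is therefore the only atom in some $A_i$, which gives the following.

**Proposition 1.** *Under $\Pi_n^0$ every $A_i$ contains an atom of $F$. If $x<z<y$ are atoms, then $z\in A_i\subset(x,y)$ for some $i$.*

We use these facts from van der Vaart and Wellner (1996, Theorems 2.7.5, 2.4.1 and 2.5.6, Lemma 3.4.2).

- For any probability measure $Q$, the monotone functions into $[0,1]$ have $L_2(Q)$ bracketing entropy at most $C/x$ at radius $x$, with $C$ universal.
- Finite bracketing numbers imply the Glivenko–Cantelli property. Finiteness of $J(d)=\int_0^d\sqrt{1+\log N_{[\,]}(x)}\,dx$ implies the Donsker property.
- If all members $g$ of a class satisfy $|g|\le1$ and $P_0g^2<d^2$, then the expected supremum of $\sqrt n\,|(\mathbb P_n-P_0)g|$ is at most $CJ(d)\{1+J(d)/(d^2\sqrt n)\}$.

The letters $C$ and $\gamma$ denote positive constants that may change from line to line. Terms $O_P$ and $o_P$ refer to sampling from $F_0$ and are uniform in $F$ over the set being considered.

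## 3. Consistency

As $c\to0$ the prior mass of small neighborhoods of $F_0$ tends to zero, so the usual proof of consistency is not available. The next inequality replaces it.

Partition $(0,1]$ into intervals $J_1,\dots,J_N$, called blocks, which may depend on the data. Put
$$F^*=\sum_j|J_j|\,F(\cdot\mid J_j),\qquad f^*_F(A)=\frac{F(A)-F^*(A)}{F(A)+F^*(A)} .$$
Thus $F^*$ agrees with $F_0$ at the ends of the blocks.

**Lemma 1.** *If every block contains some $A_i$, then for every $c\ge0$,*
$$\int\exp(-n\mathbb P_nf_F^*)\,d\Pi_n^c(F)\le e^{2N+c}.$$

**Proof.** Let $c>0$. Under the prior, the vector $p=(F(J_j))_j$ is Dirichlet and independent of the distributions $F(\cdot\mid J_j)$. Condition on the latter.

Choose one observation inside each block, and let $S$ be the set of chosen indices. The observation inside $J_j$ contributes a factor $p_j$ to the likelihood, which cancels the factor $p_j^{-1}$ of the prior density. Hence $p$ has conditional posterior density
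$$q(p)\propto\prod_jp_j^{c\alpha(J_j)}\prod_{i\notin S}F(A_i).$$
Let $\bar p_j=(p_j+|J_j|)/2$, which corresponds to $\bar F=(F+F^*)/2$. We have $\bar p_j\ge p_j/2$ and $F(A)/\bar F(A)=1+f_F^*(A)\le e^{f_F^*(A)}$. Since $|f_F^*|\le1$,
$$q(\bar p)/q(p)\ge2^{-c}\exp(-n\mathbb P_nf_F^*-N).$$
The left side has expectation $\int q(\bar p)\,dp\le2^{N-1}$. This proves the bound for $c>0$. Bounded convergence in the construction of Section 2 gives it for $c=0$. □

Call a sequence of posteriors *consistent on $I$* if, almost surely, $\sup_{I'}|F-F_0|\to0$ in posterior probability for every compact $I'\subset I$. For $I=(0,\infty)$ this is ordinary weak consistency.

**Theorem 1.** *Under the assumptions of Section 2, $\Pi_n^0$ is consistent on $I$ if and only if*
$$P_0(A\subset J)>0\quad\text{for every nonempty open interval }J\subset I.\tag{3}$$
*If (3) holds, then $\Pi_n^{c_n}$ is consistent on $I$ for every sequence $0\le c_n=o(n)$.*

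**Proof.** Suppose (3) fails for $J$. We may assume that the closure of $J$ lies in $I$. By Proposition 1, $F$ has at most two atoms in $J$ under $\Pi_n^0$. It is then constant on a third of $J$, so $\sup_J|\Delta|\ge|J|/6$.

Now assume (3), and write $I=(a,b)$. Given $d>0$, take points $s_1<\dots<s_{N-1}$ that cut $I$ into pieces of length at most $d$, and use them as the ends of the blocks. Almost surely every block eventually contains an observation. By Lemma 1, $\mathbb P_nf_F^*\ge-d$ with posterior probability tending to one.

Direct calculation gives $|f_F^*(A)-f_F(A)|\le2|F^*(A)-F_0(A)|/|A|$. Hence $|f_F^*-f_F|\le g_d$, where $g_d(A)=\min(2,4d/|A|)$ if both ends of $A$ lie in $\{0,1\}\cup[s_1,s_{N-1}]$, and $g_d(A)=2$ otherwise. By dominated convergence, $P_0g_d\to0$ as $d\to0$.

On each set $\{|A|>x\}$, $f_F(A)$ is a uniformly Lipschitz function of $F(L)$ and $F(R)$. So the class $\{f_F\}$ has finite bracketing numbers and is Glivenko–Cantelli. By (2),
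$$\tfrac12\mathcal E(F)\le d+P_0g_d+o(1)$$
with posterior probability tending to one. Thus $\mathcal E(F)\to0$ in posterior probability, almost surely.

Finally, let $F_j$ be any sequence with $\mathcal E(F_j)\to0$. Along a subsequence, $F_j(A)\to|A|$ for $\mu$-almost every $A$. Summing over cells shows that $F_j\to F_0$ at all inspection times of almost every schedule. By (3) the points of convergence are dense in $I$, and monotonicity makes the convergence locally uniform. □

## 4. Smooth inspection schemes

From now on $I=(a,b)$ with $0<a<b<\infty$, the masses $c_n\ge0$ are bounded, and the following conditions hold.

(A1) On $[a,b]$, $F_0$ has a positive Lipschitz density, and $\alpha$ dominates a positive multiple of Lebesgue measure.

(A2) $T_1$ and $T_K$ have Lipschitz densities $g_1$ and $g_2$ on $[a,b]$, and $g_1+g_2>0$ there.

(A3) The consecutive pairs $(T_j,T_{j+1})$ have an intensity $h(u,v)$ on $a\le u<v\le b$ of one of two kinds.

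1. $h(u,v)=(v-u)^\beta k(u,v)$, where $0\le\beta<\infty$, $k$ is Lipschitz, and $k(t,t)>0$ on $[a,b]$.
2. $h$ is Lipschitz and vanishes near the diagonal. We then put $\beta=\infty$.

In Case 2, $h$ is the joint density of $(T_1,T_2)$. For current status data, $h=0$. The conditions are preserved by the time change, after which $0<a<b<1$.

Put
$$\eta_n=n^{-1/(3+\beta)},\qquad\lambda_n=\log(n/c_n),\qquad\varepsilon_n=\min\{\eta_n,(\lambda_n/n)^{1/3}\},$$
with $\eta_n=1$ if $\beta=\infty$ and $\lambda_n=\infty$ if $c_n=0$. Write $\Pi_n$ for $\Pi_n^{c_n}$, $E_n$ for posterior expectation, and $\hat F_n$ for any NPMLE.

We may assume $c_n>0$ in the proofs. Indeed, by the construction in Section 2, a zero $c_n$ can be replaced by a number in $(0,e^{-n})$ so small that the following holds with probability tending to one. Draws from the two posteriors can be coupled to differ by at most $1/n$ uniformly, outside an event of probability $1/n$. The replacement changes neither $\varepsilon_n$ nor the conclusions of Theorems 2 and 3.

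Let $\|\cdot\|$ be the norm of $L_2(I)$. Let $\Lambda_n=\log n$ if $\beta=0$, and $\Lambda_n=1$ otherwise. For $\phi\ge0$ on $I$, with $\phi(0)=\phi(1)=0$, the conditions give
$$\mu(|A|\le x)\le Cx,\qquad\int_{|A|\ge1/n}\frac{\phi(L)+\phi(R)}{|A|}\,d\mu\le C\Lambda_n\int_I\phi .\tag{4}$$
It follows that
$$\gamma\|\Delta\|^2\le\mathcal E(F)\le C\Lambda_n\|\Delta\|^2+C/n,\tag{5}$$
where the lower bound comes from the first and last cells.

Put $\delta_n=n^{-1/3}(\log n)^{1/6}$. In all cases $\delta_n^2\le C\Lambda_n\varepsilon_n^2$.

**Lemma 2.** *Let $\varphi$ be bounded and Lipschitz on $[0,\infty)^2$. The functions $A\mapsto\varphi(F(A)/|A|,G(A)/|A|)$, with $F$ and $G$ distribution functions, form a Donsker class. Moreover, uniformly in $F$,*
$$\mathbb P_n(f_F+\tfrac14f_F^2)\le-\tfrac16\mathcal E(F)+O_P(\delta_n^2),\tag{6}$$
$$\max\{\mathbb P_nf_F^2,\ \mathbb P_n(f_F^2-f_F)\}\le2\mathcal E(F)+O_P(\delta_n^2).\tag{7}$$

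**Proof.** Fix $0<x<1$. Suppose $F$ and $G$ vary within brackets whose widths add up to a function $B$, with $B(0)=B(1)=0$. The corresponding member of the class varies by at most $C$ on $\{|A|\le x\}$, and by at most $C(B(L)+B(R))/|A|$ elsewhere.

The squared $L_2(P_0)$ norm of this bound is at most $Cx^2+C\int B^2d\nu$, where $\nu$ is a measure of mass at most $2\int_{|A|>x}|A|^{-1}d\mu\le C\log(e/x)$. Taking brackets for monotone functions in $L_2(\nu)$, we obtain the entropy bound $Cx^{-1}\sqrt{\log(e/x)}$. This proves the first claim.

The bound applies to $f_F$ and $f_F^2$, whose second moments under $P_0$ are at most $\mathcal E(F)$. For $d\ge\delta_n$ and $j=1,2$, the maximal inequality gives
$$E\sup_{\mathcal E(F)\le d^2}|(\mathbb P_n-P_0)f_F^j|\le Cd^{1/2}\delta_n^{3/2}.$$
Divide by $d\delta_n$ and sum over $d=2^i\delta_n$, $i\ge0$. This yields
$$|(\mathbb P_n-P_0)f_F^j|\le O_P(\delta_n)\{\mathcal E(F)^{1/2}+\delta_n\}\le\tfrac1{20}\mathcal E(F)+O_P(\delta_n^2).$$
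Now use (2). □

Let $M=\lceil M_0/\varepsilon_n\rceil$, and call a cell *short* if $|A|\le2/M$. The constant $M_0\ge1$ is so large that first and last cells are never short, and that no cell is short when $\beta=\infty$. For large $n$, the definitions give $M\le n$ and $n\Lambda_n/M^2\le CM\lambda_n$. They also give $M^{3+\beta}\ge n$ when $\beta<\infty$.

**Lemma 3.** *With probability tending to one,*
$$\int\prod_i\frac{F(A_i)}{|A_i|}\,\mathcal D_{c_n\alpha}(dF)\ge e^{-CM\lambda_n}.$$

**Proof.** We first find a distribution with few atoms and large likelihood. Let $G_0$ be uniform on the points $(j-\frac12)/M$, $1\le j\le M$. Let $G_1$ be the empirical distribution of one point from each short $A_i$, with $G_1=G_0$ if there are none. Put $G=(1-1/n)G_0+G_1/n$.

For $\beta<\infty$ the short cells have $\mu$-measure at most $CM^{-1-\beta}$. The number of short $A_i$ is thus binomial with mean at most $CnM^{-2-\beta}\le CM$, and is at most $CM$ with probability tending to one. Each short $A_i$ has $G(A_i)\ge n^{-2}$.

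Put $z(A)=G_0(A)/|A|-1$ if $A$ is not short, and $z(A)=0$ otherwise. Then $|z|\le\frac12$, so $\log(1+z)\ge z-z^2$. By (1) and (4),
$$n|P_0z|=n\Big|\int_{\text{short}}(G_0-F_0)(A)\,d\mu\Big|\le CM,\qquad nP_0z^2\le Cn\Lambda_n/M^2\le CM\lambda_n .$$
Chebyshev's inequality now shows that, with probability tending to one, $G$ has at most $CM$ atoms and $\prod_iG(A_i)/|A_i|\ge e^{-CM\lambda_n}$.

The observed endpoints cut $(0,1]$ into elementary intervals. Let $\alpha_j$, $p_j$ and $q_j$ be their masses under $\alpha$, $F$ and $G$. Since the densities involved are bounded, the endpoints are at least $n^{-3}$ apart with probability tending to one. Then every $\alpha_j\ge n^{-4}$.

Expand $\prod_iF(A_i)$ and $\prod_iG(A_i)$ as sums over assignments of each observation to an elementary interval inside it. Consider an assignment with counts $n_j$ that uses only the $N\le CM$ intervals charged by $G$. With $(x)_m$ the rising factorial,
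$$\int\prod_jp_j^{n_j}\,d\mathcal D_{c_n\alpha}=\frac{\prod_j(c_n\alpha_j)_{n_j}}{(c_n)_n}\ge(c_nn^{-5})^Nn^{-C}\,\frac{\prod_jn_j!}{n!}\ge e^{-CM\lambda_n}\prod_jq_j^{n_j}.$$
The last step holds because a multinomial probability is at most one. Summing over assignments completes the proof. □

**Proposition 2.**

1. *There are data dependent sets $\mathcal G_n$ on which $\mathcal E(F)=O_P(\Lambda_n\varepsilon_n^2)$, and such that $\Pi_n(\mathcal G_n^c)\le1/n$ with probability tending to one.*
2. *For every nondegenerate interval $I'\subset I$ there is $\gamma>0$ such that $\Pi_n(\|\Delta\|_{L_2(I')}\ge\gamma\varepsilon_n)\to1$ in probability.*
3. *$\mathcal E(\hat F_n)=O_P(\delta_n^2)$.*

**Proof.** 1. Suppose first that $\varepsilon_n=(\lambda_n/n)^{1/3}$. By (2), $P_Fe^{-f_F/2}\le1-\frac12P_Ff_F+\frac14P_Ff_F^2\le1$. Hence
$$\int e^{-n\mathbb P_nf_F/2}\prod_i\frac{F(A_i)}{|A_i|}\,\mathcal D_{c_n\alpha}(dF)$$
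has expectation at most one. By Lemma 3, $E_ne^{-n\mathbb P_nf_F/2}\le e^{CM\lambda_n}$ with probability tending to one. Outside a set of posterior probability $1/n$ we then have $\mathbb P_nf_F\ge-CM\lambda_n/n\ge-C\varepsilon_n^2$, and (6) gives the claim.

Now let $\varepsilon_n=\eta_n$. For $\beta=\infty$ there is nothing to prove, so let $\beta<\infty$. Divide $I$ into $\lceil1/\eta_n\rceil$ equal bins. By (A3), each bin $B$ has $P_0(A\subset B)\ge\gamma/n$. Call a bin other than the first and last *occupied* if it contains some $A_i$.

Let $r_*=\min_iR_i$ and $l_*=\max_iL_i$. Since $T_1\le T_K$, we have $g_1(a)\ge g_2(a)$ and $g_2(b)\ge g_1(b)$. So $g_1(a)$ and $g_2(b)$ are positive, and $r_*-a$ and $b-l_*$ are $O_P(1/n)$. We may therefore assume that $r_*$ and $l_*$ lie in the first and last bins, and that some bin is occupied.

As ends of blocks, take $r_*$, $l_*$ and the right ends of all occupied bins except the last one. Every block contains an observation, and every block inside $(r_*,l_*]$ contains exactly one occupied bin.

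Fix $t\in I$. Suppose $t$ lies in a block inside $(r_*,l_*]$ that meets at least $2j+3$ bins. Then on one side of the bin of $t$, the $j$ nearest bins lie in that block, so at most one of them is occupied. This has probability at most $2je^{-\gamma(j-1)}$. Since $|F^*-F_0|(t)$ is at most the length of the block containing $t$, integration over $t$ gives
$$\sup_F\|F^*-F_0\|^2=O_P(\eta_n^2).$$
By (5), $\mathcal E(F^*)=O_P(\Lambda_n\eta_n^2)$.

The algebraic identity $f_F^*\,(1-f_Ff_{F^*})=f_F-f_{F^*}$ and the bound $|f_F^*|\le1$ imply
$$f_F^*\le(f_F+\tfrac14f_F^2)+(f_{F^*}^2-f_{F^*}).$$
There are $N\le C/\eta_n\le Cn\eta_n^2$ blocks. By Lemma 1, (6) and (7), outside a set of posterior probability $1/n$,
$$-C\eta_n^2\le\mathbb P_nf_F^*\le-\tfrac16\mathcal E(F)+2\mathcal E(F^*)+O_P(\delta_n^2).$$
This proves part 1.

2. Under the prior, $\#\pi-1$ is a sum of independent Bernoulli variables with means $c_n/(c_n+i)$, $1\le i<n$. For $N\ge M$ and large $n$, the prior probability of $\{\#\pi>N\}$ is therefore at most
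$$\{ec_n(1+\log n)/N\}^N\le e^{-N\lambda_n/10}.$$
For the last inequality, note that $\log(1/c_n)\ge\lambda_n/2$ if $\lambda_n\ge2\log n$, and that $M\ge n^{1/4}$ otherwise.

The posterior probability of $\{\#\pi>N\}$ is a ratio whose denominator is the integral in Lemma 3. Its numerator is the prior probability of $\{\#\pi>N,\ X_i\in A_i\text{ for all }i\}$, divided by $\prod_i|A_i|$. Since $\mu(A\ni x)=1$ for every $x$, the numerator has expectation at most $e^{-N\lambda_n/10}$. Taking $N$ to be a large multiple of $M$ shows that $\Pi_n(\#\pi>N)\to0$ in probability.

In the construction of Section 2, $F_1$ then has at most $N$ atoms, so
$$\int_{I'}(F_1-F_0)^2\ge\frac{|I'|^3}{12(N+1)^2}.$$
Also $\sup|F-F_1|\le V$ and $E_nV\le C/n=o(\varepsilon_n)$. This proves part 2.

3. The likelihood of $\hat F_n$ is at least that of $(\hat F_n+F_0)/2$. Hence $\mathbb P_nf_{\hat F_n}\ge\mathbb P_n\log(1+f_{\hat F_n})\ge0$, and (6) applies. □

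We turn to the *smooth linear functionals*
$$\theta_\psi(F)=\int_a^b\psi(t)F(t)\,dt,\qquad\psi\text{ Lipschitz on }[a,b].$$
This class is preserved by the time change. The choice $\psi=-1$ gives, up to a constant, the expected time lived within the window. Write $\|\psi\|_{\rm Lip}=\|\psi\|_\infty+\|\psi'\|_\infty$.

Extend $h$ by symmetry, and put $q(t)=g_1(t)/t+g_2(t)/(1-t)$. This function is Lipschitz and bounded below by some $q_0>0$.

**Lemma 4.** *The equation*
$$q(t)w(t)+\int_a^bh(t,s)\,\frac{w(t)-w(s)}{|t-s|}\,ds=\psi(t),\qquad a\le t\le b,\tag{8}$$
*has a unique Lipschitz solution, and $\|w\|_{\rm Lip}\le C\|\psi\|_{\rm Lip}$.*

**Proof.** Let $\chi$ equal $0$ on $[0,1]$ and $1$ on $[2,\infty)$, and be linear in between. Replace the kernel $h(t,s)/|t-s|$ by the Lipschitz kernel $H(t,s)=\chi(|t-s|/d)\,h(t,s)/|t-s|$. The modified equation reads $w=(\psi+\int Hw)/(q+\int H)$. Its right side is a contraction in the supremum norm, and the fixed point is Lipschitz. Evaluating the equation at an extremum of $w$ gives $\|w\|_\infty\le\|\psi\|_\infty/q_0$. The same argument proves uniqueness for (8).

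We bound $W=\|w'\|_\infty$ uniformly for small $d$. Substitute $s=t+x$ and differentiate in $t$. For almost every $t$,
$$\begin{aligned}qw'(t)+\int H(t,s)\{w'(t)-w'(s)\}\,ds={}&\psi'(t)-q'(t)w(t)-\int(\partial_t+\partial_s)H(t,s)\{w(t)-w(s)\}\,ds\\&-H(t,a)\{w(t)-w(a)\}+H(t,b)\{w(t)-w(b)\}.\end{aligned}$$
By (A3), $|(\partial_t+\partial_s)H|\le C/|t-s|$. Fix a small $r\ge2d$. Bound the difference quotients of $w$ by $W$ at distances below $r$, and by $2\|w\|_\infty/r$ at larger distances. The right side is then at most
$$C\|\psi\|_{\rm Lip}/r+Cr^{\min(\beta,1)}W,$$
with $C$ independent of $r$ and $d$.

After a change of sign if needed, let $t$ run through points at which $w'(t)\to W$. The left side is at least
$$q_0W+\int H(t,s)\{W-w'(s)\}\,ds-o(1),$$
and the integrand is nonnegative. If $\beta>0$, a small fixed $r$ gives the bound on $W$.

If $\beta=0$, choose $r_0\le(b-a)/2$ with $h\ge\gamma$ for $|t-s|\le r_0$. Keep only the range $r\le|t-s|\le r_0$ on one side of $t$, and bound $H$ below by $\gamma/|t-s|$ there. Integration by parts shows that the integral is at least $\gamma W\log(r_0/r)-C\|w\|_\infty/r$. A small fixed $r$ again gives the bound.

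Let $d\to0$, using the Arzelà–Ascoli theorem and dominated convergence. □

Extend $w$ linearly to $[0,1]$ with $w(0)=w(1)=0$, and put
$$s_0(A)=w(A)/|A|,\qquad\sigma_\psi^2=P_0s_0^2 .$$
By (1), $P_0s_0=0$. Multiplying (8) by $\Delta$ and integrating gives
$$\theta_\psi(F)-\theta_\psi(F_0)=\int\Delta(A)\,s_0(A)\,d\mu=(P_F-P_0)s_0 .\tag{9}$$
Also $s_0$ is the score of the submodel $F_0+tw$. It is therefore the efficient influence function, and $\sigma_\psi^2$ is the information bound. By (9), $\sigma_\psi>0$ unless $\psi=0$.

Scale $\psi$ so that $|w'|\le1$. Let $v$ be the linear interpolation of $w$ on $\lceil n^{1/3}\rceil$ equal pieces of $[0,1]$. The score at $F$ of the submodel $F+t\,v\circ F$ is
$$s_F(A)=\frac{(v\circ F)(A)}{F(A)},\tag{10}$$
which we take to be zero if $F(A)=0$. Note that $|s_F|\le1$. This submodel changes the sizes of the atoms of $F$ but not their positions.

**Lemma 5.** *Let $\tau_n\to0$. Uniformly over $\|\Delta\|\le\tau_n$ and over $\psi$ with $|w'|\le1$,*
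$$\theta_\psi(F)-\theta_\psi(F_0)=\mathbb P_ns_0-\mathbb P_ns_F+O(\Lambda_n\|\Delta\|^2)+o_P(n^{-1/2}).$$
*With the same uniformity, $\mathbb P_ns_0=O_P(n^{-1/2})$ and $\mathbb P_n|s_F-s_0|=o_P(1)$.*

**Proof.** By (1), $P_Fs_F=0$. So (9) can be written as
$$\theta_\psi(F)-\theta_\psi(F_0)=-P_0s_F-\int\Delta(A)\,(s_F-s_0)\,d\mu .\tag{11}$$
Put $e(A)=|\Delta(L)|+|\Delta(R)|+n^{-1/3}$. The identity $|A|(s_F-s_0)=(v\circ F-w)(A)-\Delta(A)s_F$ gives
$$|s_F-s_0|\le C\min\{1,e(A)/|A|\}.\tag{12}$$
By (4), the integral in (11) is at most $C\Lambda_n(\|\Delta\|^2+n^{-2/3})$ in absolute value. Since
$$-P_0s_F=\mathbb P_ns_0-\mathbb P_ns_F+(\mathbb P_n-P_0)(s_F-s_0),$$
it remains to bound the last term.

Let $\varphi(x,y)$ be $(y-x)/\max(x,\frac12)$ truncated to $[-1,1]$, which is bounded and Lipschitz. Let $\tilde s_F$ be the member of the class in Lemma 2 given by the pair $(F,F+v\circ F)$. The pair $(F_0,F_0+w)$ gives $s_0$, which proves the claim about $\mathbb P_ns_0$.

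The functions $s_F$ and $\tilde s_F$ differ only when $F(A)<|A|/2$. Hence $|s_F-\tilde s_F|\le9f_F^2$, and $\tilde s_F$ also satisfies (12). By (2), (5) and (7),
$$(\mathbb P_n+P_0)|s_F-\tilde s_F|\le C\Lambda_n\|\Delta\|^2+O_P(\delta_n^2).$$
Further, $P_0|\tilde s_F-s_0|\le C\int e\,d\mu\to0$ uniformly. Asymptotic equicontinuity of the bounded Donsker class gives $(\mathbb P_n-P_0)(\tilde s_F-s_0)=o_P(n^{-1/2})$. This proves the expansion.

The last claim follows from the Glivenko–Cantelli property, because $|s_F-s_0|\le|\tilde s_F-s_0|+9f_F^2$ and $P_0f_F^2\le\int|\Delta(A)|\,d\mu\le C\tau_n$. □

The next lemma holds however small $c_n$ is.

**Lemma 6.** *Let $v$ be piecewise continuously differentiable, with $v(0)=v(1)=0$, $|v'|\le1$, and $v'$ of total variation at most $Cn^{1/3}$. Define $s_F$ by (10), and put $Z_n=\sqrt n\,\mathbb P_ns_F$.*

1. *$E_nZ_n^2\le C$, uniformly in the data and in $v$.*
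2. *If $E_n|\mathbb P_ns_F^2-\sigma^2|\to0$ in probability, then in probability the posterior law of $Z_n$ converges weakly to $N(0,\sigma^2)$ and $E_nZ_n\to0$.*
3. *$\mathbb P_ns_{\hat F_n}=0$.*

**Proof.** Let $y_1<\dots<y_m$ be the values of $F$ at the observed endpoints in $I$, and put $y_0=0$, $y_{m+1}=1$. Their prior density is proportional to $\prod_{j=1}^{m+1}(y_j-y_{j-1})^{c_n\alpha_j-1}$.

Fix $t$ with $|t|\le\sqrt n/2$. The map $\Phi(y)=y+tn^{-1/2}v(y)$ is an increasing bijection of $[0,1]$. Let $d_j$ be its mean slope on $[y_{j-1},y_j]$. Substituting $\Phi(y_j)$ for $y_j$ in the integral of the posterior density gives
$$1=E_n\Big[\prod_{i=1}^n\{1+tn^{-1/2}s_F(A_i)\}\ \prod_{j=1}^m\frac{\Phi'(y_j)}{d_j}\ \frac1{d_{m+1}}\prod_{j=1}^{m+1}d_j^{c_n\alpha_j}\Big].$$
The sum $\sum_j|\log\Phi'(y_j)-\log d_j|$ is at most $2|t|n^{-1/2}$ times the total variation of $v'$. Each $|\log d_j|$ is at most $2|t|n^{-1/2}$. So everything after the first product tends to one uniformly. Expanding the logarithm of the first product, we obtain
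$$E_n\exp\{tZ_n-\tfrac12t^2\,\mathbb P_ns_F^2\}\to1,$$
uniformly in the data and in $v$.

Since $\mathbb P_ns_F^2\le1$, $E_ne^{tZ_n}$ is bounded for every $t$. This gives part 1. Under the hypothesis of part 2, the Cauchy–Schwarz inequality then gives $E_ne^{tZ_n}\to e^{t^2\sigma^2/2}$ in probability for every $t$, which proves part 2. For part 3, differentiate the log likelihood of $\Phi\circ\hat F_n$ at $t=0$. □

## 5. Rates of convergence

**Theorem 2.** *Assume (A1)–(A3), let $c_n\ge0$ be bounded, and let $I'$ be a nondegenerate compact subinterval of $I$. There is $\gamma>0$ such that*
$$E_n\|F-F_0\|^2_{L_2(I')}=O_P(\varepsilon_n^2),\qquad\Pi_n\big(\|F-F_0\|_{L_2(I')}\ge\gamma\varepsilon_n\big)\to1\ \text{ in probability}.$$
*If $\beta<\infty$, the error $\|\tilde F_n-F_0\|_{L_2(I')}$ of the limit of Bayes estimates is $O_P(n^{-1/(3+\beta)})$, and it exceeds $\gamma n^{-1/(3+\beta)}$ with probability tending to one.*

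**Proof.** Proposition 2 gives the lower bound for the posterior. Together with (5), it also gives the upper bound when $\beta>0$.

Let $\beta=0$, so that $\varepsilon_n=n^{-1/3}$ for large $n$. We must remove the factor $\Lambda_n=\log n$. Choose $r_0>0$ such that $I''=I'+[0,r_0]\subset I$ and $h(u,v)\ge\gamma$ for $v-u\le r_0$. Put $r=n^{-1/20}$. Cutting off a multiple of $1/x$ gives a probability density $\kappa$ supported in $[r,r_0]$ with
$$\kappa(x)\le\frac C{x\log n},\qquad\|\kappa\|_{\rm Lip}\le Cn^{1/10}.$$
For $t\in I'$ write
$$\Delta(t)=\int\{\Delta(t)-\Delta(t+x)\}\kappa(x)\,dx+\int\Delta(t+x)\kappa(x)\,dx=\Delta_1(t)+\Delta_2(t).$$

Monotonicity of $F$ implies $\sup_{I''}|\Delta|\le C\|\Delta\|^{2/3}$. With probability tending to one, this is at most $r$ throughout $\mathcal G_n$. Then $F(A)+|A|\le4|A|$ for $A=(t,t+x]$ with $t\in I'$ and $r\le x\le r_0$. By Jensen's inequality,
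$$\int_{I'}\Delta_1^2\le\frac C{\log n}\int_{I'}\int_r^{r_0}\frac{\{\Delta(t+x)-\Delta(t)\}^2}x\,dx\,dt\le\frac{C\,\mathcal E(F)}{\log n}.\tag{13}$$
On $\mathcal G_n$ this is $O_P(n^{-2/3})$.

Next, $\Delta_2(t)=\theta_\psi(F)-\theta_\psi(F_0)$ for $\psi=\kappa(\cdot-t)$. Apply Lemmas 4 and 5 to $\psi/(Cn^{1/10})$. Uniformly in $t$ and on $\mathcal G_n$,
$$|\Delta_2(t)|\le Cn^{1/10}\{|\mathbb P_ns_F|+O_P(n^{-1/2})\},\tag{14}$$
where $s_F$ depends on $t$. By Lemma 6 and Fubini's theorem, $E_n[1_{\mathcal G_n}\int_{I'}\Delta_2^2]=O_P(n^{-4/5})$. The complement of $\mathcal G_n$ contributes at most $1/n$. This proves the upper bound for the posterior, and Jensen's inequality gives it for $\tilde F_n$.

For the lower bound on $\tilde F_n$ we work with $c=0$ itself. Take the bins from the proof of Proposition 2, and group those inside $I'$ into disjoint consecutive triples $(B_1,B_2,B_3)$. Consider three disjoint events for one observation:
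$$A\subset B_1;\qquad A\subset B_3;\qquad A\subset B_1\cup B_2\cup B_3\ \text{ and }\ A\cap B_2\ne\emptyset .$$
Each has probability between $\gamma/n$ and $C/n$. Call the triple *good* if the first two events occur in the sample and the third does not.

By Poisson approximation to the multinomial, the probability of being good is bounded below, and the indicators for distinct triples have covariances tending uniformly to zero. So a fixed positive fraction of the triples is good, with probability tending to one.

For a good triple, Proposition 1 shows that $F$ has atoms in $B_1$ and $B_3$ and none in $B_2$. Hence $\tilde F_n$ is constant on $B_2$, which contributes at least $|B_2|^3/12$ to the squared error. The total is at least $\gamma\eta_n^2$. □

**Remark 1.** By Proposition 2, the NPMLE has $L_2$ error $O_P(n^{-1/3}(\log n)^{1/6})$. When $\beta=0$, (13) and (14) also apply to it, with $\mathbb P_ns_{\hat F_n}=0$. They give
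$$\|\hat F_n-F_0\|_{L_2(I')}=O_P\big((n\log n)^{-1/3}\big).$$
This is the order conjectured for its pointwise error by Groeneboom and Wellner (1992). Thus $\tilde F_n$ converges strictly more slowly than the NPMLE for every finite $\beta$.

## 6. Asymptotic normality

By Proposition 2 and Lemmas 5 and 6,
$$\theta_\psi(\hat F_n)-\theta_\psi(F_0)=\mathbb P_ns_0+o_P(n^{-1/2}),\tag{15}$$
so the NPMLE is efficient. We say that the *Bernstein–von Mises theorem holds for $\psi$* if the posterior law of $\sqrt n\{\theta_\psi(F)-\theta_\psi(\hat F_n)\}$ converges weakly to $N(0,\sigma_\psi^2)$ in probability.

**Theorem 3.** *Assume (A1)–(A3), and let $c_n\ge0$ be bounded. The Bernstein–von Mises theorem holds for every Lipschitz $\psi$ if and only if*
$$\beta<1\qquad\text{or}\qquad\log(1/c_n)=o(n^{1/4}).\tag{16}$$
*Under (16), $E_n\theta_\psi(F)=\theta_\psi(\hat F_n)+o_P(n^{-1/2})$, and for $\psi\ne0$ equal-tailed credible intervals have asymptotically nominal coverage.*

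*If $\beta>1$ and $n^{-1/4}\log(1/c_n)\to\infty$, there is a Lipschitz $\psi$ for which every equal-tailed credible interval of fixed level has coverage tending to zero.*

**Proof.** Condition (16) is equivalent to $\sqrt n\,\varepsilon_n^2\to0$. Assume it, and scale $\psi$ so that $|w'|\le1$. On $\mathcal G_n$ we have
$$\Lambda_n\|\Delta\|^2=O_P(\Lambda_n^2\varepsilon_n^2)=o_P(n^{-1/2}),$$
since $\Lambda_n\ne1$ only when $\beta=0$, and then $\varepsilon_n=n^{-1/3}$. Lemma 5 and (15) give
$$\sqrt n\{\theta_\psi(F)-\theta_\psi(\hat F_n)\}=-Z_n+o_P(1)\quad\text{on }\mathcal G_n .$$
Lemma 5 also gives $\mathbb P_ns_F^2=\sigma_\psi^2+o_P(1)$ there. Lemma 6 now proves asymptotic normality.

The statement about the posterior mean follows because $\theta_\psi$ is bounded, $\Pi_n(\mathcal G_n^c)\le1/n$, $E_nZ_n^2\le C$ and $E_nZ_n\to0$. The coverage statement follows from (15) and the central limit theorem.

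For the converse we exhibit a functional whose remainder in (11) has a fixed sign. Let $w(x)=(x^3-x)/2$, and define $\psi$ by (8). The substitution $s=t+x$ and (A3) show that $\psi$ is Lipschitz. Take $v=w$, without interpolation. Then (10) becomes
$$s_F(A)=\tfrac12\{F(L)^2+F(L)F(R)+F(R)^2-1\},$$
and we use this formula also when $F(A)=0$. These functions form a Donsker class, being polynomials in bounded monotone functions of $L$ and $R$. Lemma 6 and (11) apply to them.

Put $U(A)=\Delta(L)^2+\Delta(L)\Delta(R)+\Delta(R)^2\ge0$ and $\zeta(t)=3t\Delta(t)^2+\Delta(t)^3$. Multiplying out gives
$$2\Delta(A)\{s_F(A)-s_0(A)\}=\zeta(A)-|A|\,U(A).$$
By (1), $\zeta(A)$ has $\mu$-integral zero. So (11) becomes the exact identity
$$\theta_\psi(F)-\theta_\psi(F_0)=-\mathbb P_ns_F+(\mathbb P_n-P_0)s_F+\tfrac12P_0U.\tag{17}$$
The first and last cells show that $P_0U\ge\gamma\|\Delta\|^2$. By Proposition 2, the last term of (17) is at least $\gamma\varepsilon_n^2$ with posterior probability tending to one.

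Suppose (16) fails, and pass to a subsequence along which $\sqrt n\,\varepsilon_n^2\to\ell\in(0,\infty]$.

If $\ell<\infty$, then $\|\Delta\|=o_P(1)$ on $\mathcal G_n$. There $(\mathbb P_n-P_0)s_F=\mathbb P_ns_0+o_P(n^{-1/2})$ and $\mathbb P_ns_F^2=\sigma_\psi^2+o_P(1)$. By (15) and (17), with posterior probability tending to one,
$$\sqrt n\{\theta_\psi(F)-\theta_\psi(\hat F_n)\}\ge-Z_n+\gamma\ell/2 .$$
By Lemma 6, $Z_n$ is asymptotically $N(0,\sigma_\psi^2)$. The posterior probability of $\{\theta_\psi(F)\le\theta_\psi(\hat F_n)\}$ is therefore asymptotically bounded by a constant less than $\frac12$. The Bernstein–von Mises theorem fails.

If $\ell=\infty$, the first two terms on the right of (17) are of order $n^{-1/2}$, by part 1 of Lemma 6 and the Donsker property. Hence $\sqrt n\{\theta_\psi(F)-\theta_\psi(F_0)\}\to\infty$ in posterior probability. The Bernstein–von Mises theorem again fails, and every fixed posterior quantile exceeds $\theta_\psi(F_0)$ with probability tending to one. Under the hypothesis of the last assertion, $\ell=\infty$ along the whole sequence. □

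The following examples assume (A1).

**Example 1.** Let $T_1$ and $T_2$ be the smallest and largest of $j\ge2$ independent uniform points of $I$. This is Case 2 censoring with $\beta=j-2$. The limiting posterior is consistent for every $j$, with exact rate $n^{-1/(j+1)}$.

For $j=2$ it is a valid and efficient Bayesian bootstrap for all smooth linear functionals. For $j=3$ the functional in (17) is shifted by at least a fixed multiple of its standard error. For $j\ge4$ the credible intervals for that functional have limiting coverage zero.

**Example 2.** Current status data, and Case 2 data with a minimum gap between the two inspections, violate (3). The limiting posterior is inconsistent for both, so a second inspection does not by itself remove the difficulty.

Under (A2) and (A3) both have $\beta=\infty$. For bounded $c_n$, the posterior converges to $F_0$ in probability inside the window exactly when $\log(1/c_n)=o(n)$. The Bernstein–von Mises theorem holds for all smooth linear functionals exactly when $\log(1/c_n)=o(n^{1/4})$.
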